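# Long-Horizon Minimizers and Optimal Orders for a Quadratic Problem with Left and Right Fractional Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a positive combination of the squared left and right fractional differences of a common order $\alpha$ on $\{0,\dots,b\}$, $b\ge2$, with fixed end values. For fixed $0<\alpha<1$ and $b\to\infty$, we find explicitly the limit of the minimum, its first correction, and a uniform approximation of the minimizer. The exponents depend on the weights through an arcsine. When the end values do not have opposite signs, we also decide for every $b$ whether some fractional order gives a smaller minimum than $\alpha=1$. If, moreover, the end values are distinct and the weights are equal, this happens exactly for $b=2$ and $b=3$.

## 1. Introduction

Fractional sums and differences describe discrete-time systems with long memory. Their calculus was developed by Miller and Ross [14] and by Atıcı and Eloe [3], among others. Bastos, Ferreira and Torres [4] brought left and right fractional differences into the calculus of variations and proved Euler–Lagrange and Legendre conditions. With equal orders, their Example 2 is the problem

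$$
J_\alpha(y)=\sum_{t=0}^{b-1}\Big[\gamma_1\big({}_0\Delta_t^\alpha y(t)\big)^2+\gamma_2\big({}_t\Delta_b^\alpha y(t)\big)^2\Big]\longrightarrow\min,\qquad y(0)=A,\quad y(b)=B. \tag{P}
$$

They solve it for $b=2$, where there is one unknown. For $\gamma_1=\gamma_2$, $A=0$ and $B=1$, they observe that the minimum $\tilde J_\alpha$ is smallest at the fractional order $\alpha=0.617\ldots$. We ask what becomes of the minimum, the minimizer and the best order when the horizon $b$ grows.

If only one fractional difference is present, the Euler–Lagrange equation factors and can be solved by two fractional summations, as in Ferreira and Torres [9]. With both differences, the matrix of the problem is $\gamma_1T^\top T+\gamma_2TT^\top$, where $T$ is triangular and Toeplitz. This sum is not Toeplitz, so the inversion results for Fisher–Hartwig matrices [5, 16] do not apply to it.

In continuous time, energies combining left and right derivatives are studied in [8]. Parameter-dependent boundary exponents are known for two-sided fractional diffusion [6] and for jump kernels that blow up at the boundary [13]. Stationarity conditions with respect to the order are given in [1, 2]. We know of no earlier determination of the asymptotics of (P), or of its best order for general $b$, when both weights are positive.

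We prove two theorems. Normalize $\gamma_1+\gamma_2=1$, with $\gamma_1,\gamma_2>0$. For $0<\alpha<1$, define $p,q\in(0,\frac12)$ by

$$
\sin\pi p=\sqrt{\gamma_2}\,\sin\pi\alpha,\qquad \sin\pi q=\sqrt{\gamma_1}\,\sin\pi\alpha, \tag{1}
$$

and put

$$
\Lambda(s)=\frac{\Gamma(1-\alpha)^2}{\Gamma(1-\alpha+s)\,\Gamma(1-\alpha-s)}.
$$

Theorem 3.5 shows that

$$
\lim_{b\to\infty}\tilde J_\alpha=(\Lambda(p)-\gamma_1)A^2+(\Lambda(q)-\gamma_2)B^2 .
$$

It also gives the next terms, of orders $b^{2p-1}$, $b^{p+q-1}$ and $b^{2q-1}$, with their constants, and it describes the minimizer on the whole interval. Theorem 3.6 shows that, when $AB\ge0$, the order $\alpha=1$ is optimal if and only if

$$
(B-A)(\gamma_1B-\gamma_2A)\Big(1+\frac12+\dots+\frac1b\Big)\ge(B-A)^2 .
$$

When this inequality fails for every $b$, the theorem gives the asymptotics of the optimal order.

The first proof is a rigorous matching of boundary and interior solutions. The boundary solution was suggested by Rosenblum's diagonalization of the generalized Hilbert matrix [17], in its continuous dual Hahn form [12], although we verify it directly. Arcsine exponents are known for determinants associated with that matrix [7, 11]. The interior solution uses Carleman's idea of treating Abel-type equations through boundary values of analytic functions [18, §30].

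Section 2 fixes notation and collects the tools. Section 3 contains the results and their proofs. Examples follow in Section 4, and open questions in Section 5.

## 2. Preliminaries

Throughout, $b\ge2$, $\mathbb T=\{0,\dots,b\}$, $\gamma_1,\gamma_2>0$, $\gamma_1+\gamma_2=1$, and $\mu=1-\alpha$. Except in Section 3.5, the order $\alpha\in(0,1)$ is fixed, and constants may depend on $\alpha$ and $\gamma_1$. By (1), $p,q<\min\{\alpha,\mu\}$. We put

$$
\delta=\min\{p,\ q,\ \alpha-p,\ \alpha-q\}>0 .
$$

Then $\delta<1-2p$, $\delta<1-2q$, $\alpha+\delta<1$ and $\mu+\delta<1$.

Write $(1-z)^\nu=\sum_{k\ge0}c_k^\nu z^k$. For a function $y$ on $\mathbb Z$, let $\Delta y(t)=y(t+1)-y(t)$ and

$$
L^\nu y(t)=\sum_{k\ge0}c^\nu_k\,y(t-k),\qquad R^\nu y(t)=\sum_{k\ge0}c^\nu_k\,y(t+k).
$$

For $0<\nu<1$ we have $c_0^\nu=1$, $\sum_kc_k^\nu=0$, and

$$
0<-c_k^\nu=\frac{\nu}{\Gamma(1-\nu)}\,k^{-1-\nu}\big(1+O(1/k)\big),\qquad k\ge1. \tag{2}
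$$

Functions on $\mathbb T$ are extended by zero. The differences of [4] are then

$$
{}_0\Delta_t^\alpha y(t)=L^\alpha y(t+1),\qquad {}_t\Delta_b^\alpha y(t)=R^\alpha y(t).
$$

Define

$$
E(y,\varphi)=\sum_{t\in\mathbb T}\big(\gamma_1L^\alpha y\,L^\alpha\varphi+\gamma_2R^\alpha y\,R^\alpha\varphi\big),\qquad
N(\varphi)=\sum_{t\in\mathbb T}\big(|L^\alpha\varphi|+|R^\alpha\varphi|\big).
$$

Under the boundary conditions of (P),

$$
J_\alpha(y)=E(y,y)-\gamma_1A^2-\gamma_2B^2. \tag{3}
$$

A *variation* is a function on $\mathbb T$ that vanishes at $0$ and $b$. Since $E$ is positive definite, (P) has a unique minimizer $\tilde y$, characterized by $E(\tilde y,\varphi)=0$ for all variations $\varphi$. Thus $\tilde y=Ay^0+By^1$, where $y^0$ and $y^1$ are the minimizers for the data $(1,0)$ and $(0,1)$.

We write $(a)_\lambda=\Gamma(a+\lambda)/\Gamma(a)$ and $F={}_2F_1$. From [15, Ch. 15] we use Gauss's sum, Euler's transformation

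$$
F(a_1,a_2;a_3;\zeta)=(1-\zeta)^{a_3-a_1-a_2}F(a_3-a_1,a_3-a_2;a_3;\zeta),
$$

and the connection formulas

$$
F(a_1,a_2;a_3;\zeta)=\frac{\Gamma(a_3)\Gamma(a_2-a_1)}{\Gamma(a_2)\Gamma(a_3-a_1)}(-\zeta)^{-a_1}(1+\cdots)+(a_1\leftrightarrow a_2), \tag{4}
$$

$$
F(a_1,a_2;a_3;\zeta)=\frac{\Gamma(a_3)\Gamma(\lambda)}{\Gamma(a_1)\Gamma(a_2)}(1-\zeta)^{-\lambda}(1+\cdots)+\text{a function analytic at }1. \tag{5}
$$

In (4), $a_2-a_1\notin\mathbb Z$ and the dots denote higher powers of $1/\zeta$. In (5), $\lambda=a_1+a_2-a_3\notin\mathbb Z$ and the dots denote higher powers of $1-\zeta$.

We also use the *transfer theorem* [10]. If a function is analytic in $\mathbb C\setminus[1,\infty)$ and is $O(|1-z|^{-\lambda})$ as $z\to1$, with $\lambda$ real, then its $t$-th Taylor coefficient is $O(t^{\lambda-1})$. The estimate is uniform for locally bounded families that satisfy the hypothesis uniformly.

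The Riemann–Liouville integrals on $(0,1)$ are denoted by $I_{0+}^\nu$ and $I_{1-}^\nu$. The Marchaud derivatives are

$$
D_\pm^\nu Z(x)=\frac{\nu}{\Gamma(1-\nu)}\int_0^\infty\frac{Z(x)-Z(x\mp\xi)}{\xi^{1+\nu}}\,d\xi,\qquad 0<\nu<1.
$$

If $f$ is smooth and integrable on $(0,1)$, then $D_+^\nu I_{0+}^\nu f=D_-^\nu I_{1-}^\nu f=f$ there, the integrals being extended by zero [18, §13]. For $x>0$ and $0<s<1$,

$$
D_+^\nu x_+^{\nu+s-1}=\frac{\Gamma(\nu+s)}{\Gamma(s)}x^{s-1},\qquad
D_-^\nu x_+^{\nu+s-1}=\frac{\Gamma(1-s)}{\Gamma(1-\nu-s)}x^{s-1}. \tag{6}
$$

Here $x_+^\lambda$ means $x^\lambda$ for $x>0$ and $0$ for $x\le0$.

**Lemma 2.1.** *Let $\nu\in\{\alpha,\mu\}$.*

*(i) Suppose that $Z$ is Hölder continuous on $\mathbb R$ with exponent $\nu+\delta$, and is $O(|x|^{\nu-\delta})$ at infinity. Then $D^\nu_\pm Z$ are continuous, and $w(t)=b^\nu Z(t/b)$ satisfies, uniformly in $t$,*

$$
L^\nu w(t)=D_+^\nu Z(t/b)+O(b^{-\delta}),\qquad R^\nu w(t-j)=D_-^\nu Z(t/b)+O(b^{-\delta}),\quad j=0,1.
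$$

*(ii) If $|w|\le Mb^\nu$ and $|\Delta w|\le Mb^{\nu-1}$ on $\mathbb Z$, then $|L^\nu w|+|R^\nu w|\le CM$.*

*Proof.* We have $L^\nu w(t)=\sum_{k\ge1}|c_k^\nu|\,(w(t)-w(t-k))$, and similarly for $R^\nu$. In (ii) the increment is at most $Mb^\nu\min\{k/b,2\}$, and (2) gives the claim.

In (i), continuity follows by dominated convergence. The part $\xi<1/b$ of the Marchaud integral is $O(b^{-\delta})$. By (2), the part $k/b\le\xi<(k+1)/b$ differs from the $k$-th term of the sum by $O\big(b^{-\delta}(k^{-1-\nu}+k^{\delta-2})\big)$. These errors are summable. The shift $j=1$ costs at most $2\sup|\Delta w|=O(b^{-\delta})$. ∎

## 3. Main Results

We first replace the Euler–Lagrange equation by a system for $y$ and a conjugate function $v$. We solve this system exactly on the discrete half-line, and its continuous analogue on $(0,1)$. Matching the solutions gives Theorem 3.5. Section 3.5, on the optimal order, can be read independently.

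### 3.1. A Conjugate System and Its Stability

For a pair $\mathbf u=(y,v)$, we call $y$ the *component of order* $\alpha$ and $v$ the *component of order* $\mu$. For pairs on $\mathbb Z$, define the residuals

$$
r_1[\mathbf u](t)=\gamma_1L^\alpha y(t)-R^\mu v(t-1),\qquad r_2[\mathbf u](t)=\gamma_2R^\alpha y(t)-L^\mu v(t).
$$

A pair is *admissible* if $y$ vanishes outside $\mathbb T$, and $v$ is constant on $\{t<0\}$ and constant on $\{t\ge b\}$.

**Lemma 3.1.** *If $\mathbf u=(y,v)$ is admissible, then for every $\varphi$ on $\mathbb T$,*

$$
E(y,\varphi)=\sum_{t\in\mathbb T}\big(r_1[\mathbf u]\,L^\alpha\varphi+r_2[\mathbf u]\,R^\alpha\varphi\big).
$$

*Proof.* The product $R^\mu v(t-1)\,L^\alpha\varphi(t)$ vanishes outside $\mathbb T$, so we may sum it over $\mathbb Z$. Since $R^\alpha R^\mu=R^1$, the sum is $\sum_t(v(t-1)-v(t))\varphi(t)$. In the same way, the sum of $L^\mu v\,R^\alpha\varphi$ is $\sum_t(v(t)-v(t-1))\varphi(t)$. The two cancel. ∎

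The next lemma turns small residuals into small errors. Its proof uses Stampacchia's truncation method [19].

**Lemma 3.2.** *Let $\eta$ be a variation such that $|E(\eta,\varphi)|\le MN(\varphi)$ for all variations $\varphi$. Then*

$$
N(\eta)\le CMb,\qquad \max|\eta|\le CMb^\alpha\sqrt{\log b}.
$$

*Proof.* The first bound follows from $N(\eta)^2\le Cb\,E(\eta,\eta)\le CbMN(\eta)$.

For the second, write $c_k=c_k^\alpha$ and let $T$ be the matrix of $L^\alpha$ on $\mathbb T$. The matrix of $E$ is $\gamma_1T^\top T+\gamma_2TT^\top$. In either product, an entry at distance $k\ge1$ from the diagonal is a partial sum of

$$
\sum_{i\ge0}c_ic_{i+k}=-j_k,\qquad j_k=\frac{\Gamma(1+2\alpha)\sin\pi\alpha}{\pi}\,\frac{\Gamma(k-\alpha)}{\Gamma(k+1+\alpha)},
$$

where we used Gauss's sum. The terms with $i\ge1$ are positive, so the entry is at most $-j_k$.

Since $c_0+\dots+c_n>0$ for all $n$, the sum of row $t$ of $T^\top T$ satisfies

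$$
\sum_{k=0}^{b-t}c_k(c_0+\dots+c_{t+k})\ \ge\ R^\alpha L^\alpha\mathbf 1_{[0,\infty)}(t)=\sum_{k>t}j_k .
$$

By reflection, the sum of row $t$ of $TT^\top$ is at least $\sum_{k>b-t}j_k$. Distributing the row sums over the points outside $\mathbb T$, we obtain

$$
E(y,\varphi)=\sum_{s,t\in\mathbb Z,\ s<t}\kappa_{st}\,(y(s)-y(t))(\varphi(s)-\varphi(t)),\qquad \kappa_{st}\ge C^{-1}|s-t|^{-1-2\alpha}. \tag{7}
$$

For $\lambda\ge0$, let $\varphi=\max\{\eta-\lambda,0\}$, and let $n=n(\lambda)$ be the size of its support. Each point of the support has at least $n$ zeros of $\varphi$ within distance $n$. Hence (7) gives

$$
\sum\varphi^2\le Cn^{2\alpha}E(\varphi,\varphi). \tag{8}
$$

Next, by (2),

$$
N(\varphi)\le C\sum_{t\in\mathbb T}\sum_{k\ne0}|k|^{-1-\alpha}|\varphi(t)-\varphi(t+k)|\le C\big(n\log b\;E(\varphi,\varphi)\big)^{1/2}.
$$

For $|k|\le b$ we used Cauchy–Schwarz and (7), since each $k$ gives at most $2n$ nonzero terms. The terms with $|k|>b$ contribute at most $Cb^{-\alpha}\sum\varphi$, which is controlled by (8).

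By (7), $E(\varphi,\varphi)\le E(\eta,\varphi)\le MN(\varphi)$. Therefore $\sum\varphi^2\le CM^2n^{1+2\alpha}\log b$. It follows that raising $\lambda$ by $C'Mn(\lambda)^\alpha\sqrt{\log b}$ at least halves $n(\lambda)$. Starting from $n(0)\le b$ and summing a geometric series, we obtain the bound for $\max\eta$. The same argument applies to $-\eta$. ∎

### 3.2. Exact Solutions on the Half-Line

For integers $t\ge0$, put

$$
P(a_1,a_2;a_3,a_4;t)=\sum_{k=0}^t(-1)^k\binom tk\frac{(a_1)_k(a_2)_k}{(a_3)_k(a_4)_k}={}_3F_2(-t,a_1,a_2;a_3,a_4;1).
$$

Define $\mathbf u_s=(y_s,v_s)$ to be zero for $t<0$, and for $t\ge0$ let

$$
y_s(t)=P(\mu-s,\mu+s;\mu,1;t),\qquad v_s(t)=\gamma_2m(s)\,P(\alpha-s,\alpha+s;1+\alpha,1;t). \tag{9}
$$

Here and below,

$$
m(s)=\frac{\Gamma(1-s)\Gamma(1+s)\Gamma(\mu)}{\Gamma(\mu-s)\Gamma(\mu+s)\Gamma(1+\alpha)},\qquad
K(s)=\frac{\Gamma(\mu)\Gamma(2s)}{\Gamma(s)^2\,\Gamma(\mu+s)},\qquad
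\sigma(s)=\frac{\sin\pi(\alpha+s)}{\sin\pi s}.
$$

The behavior of $\mathbf u_s$ at infinity is described by the pair of powers

$$
\mathbf U_s(x)=(Y_s(x),V_s(x))=\Big(\frac{\Gamma(s)}{\Gamma(\alpha+s)}x_+^{\alpha+s-1},\ \ \gamma_2\sigma(s)\frac{\Gamma(s)}{\Gamma(\mu+s)}x_+^{\mu+s-1}\Big).
$$

**Lemma 3.3 (The boundary layer).** *Let $s\in\{p,1-p\}$. On $\{t\ge0\}$,*

$$
r_1[\mathbf u_s]=\Lambda(s)\mathbf 1_{\{0\}},\qquad r_2[\mathbf u_s]=0.
$$

*As $t\to\infty$, the component of order $\nu$ of $\Delta^j(\mathbf u_s-K(s)\mathbf U_s)$ is $O(t^{\nu-1-p-j})$ for $j=0,1$. Moreover, $L^\alpha y_s$ and $R^\alpha y_s$ are $O(t^{s-1})$.*

*Proof.* We let $s$ vary in the connected domain $\mathcal S=\{0<\operatorname{Re}s<1,\ s\ne\frac12\}$ and impose (1) at the end. Put

$$
P_1(t)=P(1-s,1+s;1+\mu,2;t),\qquad P_2(t)=P(1-s,1+s;1+\alpha,1;t).
$$

*Left differences.* With $\zeta=z/(z-1)$,

$$
\sum_{t\ge0}P(a_1,a_2;a_3,a_4;t)z^t=\frac1{1-z}\sum_{k\ge0}\frac{(a_1)_k(a_2)_k}{(a_3)_k(a_4)_k}\zeta^k. \tag{10}
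$$

The operator $L^\nu$ multiplies a generating function by $(1-z)^\nu=(1-\zeta)^{-\nu}$. By Euler's transformation, the generating functions of $L^\alpha y_s$ and $L^\mu v_s$ are

$$
F(-s,s;\mu;\zeta)\qquad\text{and}\qquad \frac{\gamma_2m(s)}{1-z}F(1-s,1+s;1+\alpha;\zeta).
$$

Hence, for $t\ge0$,

$$
L^\alpha y_s(0)=1,\qquad L^\alpha y_s(t+1)=\frac{s^2}{\mu}P_1(t),\qquad L^\mu v_s(t)=\gamma_2m(s)P_2(t). \tag{11}
$$

*Right differences.* Suppose first that $0<s<\min\{\alpha,\mu\}$. Both parameter lists in (9) then satisfy $a_3>a_1>0$ and $a_4>a_2>0$. For such a list, let $X$ be the product of independent beta variables with parameters $(a_1,a_3-a_1)$ and $(a_2,a_4-a_2)$. Then

$$
\mathbb EX^\lambda=\frac{(a_1)_\lambda(a_2)_\lambda}{(a_3)_\lambda(a_4)_\lambda},\qquad P(t)=\mathbb E(1-X)^t,\qquad R^\nu P(t)=\mathbb E\,X^\nu(1-X)^t .
$$

Thus $R^\nu$ raises all four parameters by $\nu$ and multiplies by $\mathbb EX^\nu$. Put $\theta=\sin^2\pi\alpha/\sin^2\pi s-1$. Using the reflection formula for $\Gamma$, we get, for $t\ge0$,

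$$
R^\alpha y_s(t)=m(s)P_2(t),\qquad R^\mu v_s(t)=\gamma_2\theta\,\frac{s^2}{\mu}P_1(t). \tag{12}
$$

At $t=-1$ we use

$$
\sum_{k\ge1}c_k^\mu(1-X)^{k-1}=\frac{X^\mu-1}{1-X}=\sum_{k\ge0}(X^{k+\mu}-X^k).
$$

Taking expectations and applying Gauss's sum gives

$$
\begin{aligned}
R^\mu v_s(-1)&=\gamma_2\theta\big(1-F(-s,s;\mu;1)\big)-\gamma_2m(s)F(\alpha-s,\alpha+s;1+\alpha;1)\\
&=\gamma_2\theta\,(1-\Lambda(s))-\gamma_2\Lambda(s).
\end{aligned} \tag{13}
$$

*Continuation in $s$.* By (10) and (4), the generating function of the component of order $\nu$ of $\mathbf u_s$ is analytic off $[1,\infty)$. Near $z=1$ it is a combination of $(1-z)^{-\nu-s}$ and $(1-z)^{-\nu+s}$ with analytic coefficients. By the transfer theorem, the component is $O(t^{\nu+s_0-1})$ uniformly on any compact subset of $\mathcal S$, where $s_0<1$ is the maximum of $\operatorname{Re}s$ on that subset.

The series on the left of (12) and (13) therefore converge locally uniformly in $\mathcal S$, and these identities hold throughout $\mathcal S$. For $s\in\{p,1-p\}$ we have $\gamma_2\theta=\gamma_1$, so (11)–(13) give the stated residuals.

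*Asymptotics.* For these two values of $s$, formula (4) shows that the generating functions of $y_s$ and $v_s$ are

$$
K(s)\Gamma(s)(1-z)^{-\alpha-s}+O(|1-z|^{p-\alpha}),\qquad \gamma_2\sigma(s)K(s)\Gamma(s)(1-z)^{-\mu-s}+O(|1-z|^{p-\mu}).
$$

The $t$-th coefficient of $(1-z)^{-\lambda}$ is $t^{\lambda-1}/\Gamma(\lambda)+O(t^{\lambda-2})$. Multiplying by $(1-z)^j$ and applying the transfer theorem gives the first estimate. Multiplying by $(1-z)^\nu$ instead gives the second, because $\gamma_2R^\alpha y_s=L^\mu v_s$. ∎

We shall also need the growing solution

$$
\mathbf h=\frac{\mathbf u_{1-p}-\mathbf u_p}{K(1-p)},
$$

whose first component vanishes at $t=0$. We have

$$
\Lambda(p)-\Lambda(1-p)=\frac{(1-2p)\Gamma(\mu)^2}{\Gamma(\mu+p)\Gamma(\mu+1-p)}.
$$

Lemma 3.3 and the reflection formula therefore give, on $\{t\ge0\}$,

$$
r_1[\mathbf h]=-\omega(p)\mathbf 1_{\{0\}},\qquad r_2[\mathbf h]=0,\qquad\text{where }\ \omega(s)=2\pi\cot(\pi s)K(s). \tag{14}
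$$

The component of order $\nu$ satisfies

$$
\Delta^j(\mathbf h-\mathbf U_{1-p})(t)=O(t^{\nu+p-1-j}),\qquad j=0,1. \tag{15}
$$

For the right endpoint, let $\mathbf h'=(h_1',h_2')$ and $\mathbf U'_{1-q}$ be the same objects with $\gamma_1,\gamma_2$, and hence $p,q$, interchanged. Put

$$
\mathbf h^*(t)=\big(h_1'(b-t),\,h_2'(b-1-t)\big),\qquad \mathbf U^*(x)=\mathbf U'_{1-q}(1-x).
$$

This reflection interchanges the two residuals. Thus, on $\{t\le b\}$,

$$
r_1[\mathbf h^*]=0,\qquad r_2[\mathbf h^*]=-\omega(q)\mathbf 1_{\{b\}}. \tag{16}
$$

### 3.3. The Interior Profile

The continuous analogue of $r_1=r_2=0$ is

$$
\gamma_1D_+^\alpha Y=D_-^\mu V,\qquad \gamma_2D_-^\alpha Y=D_+^\mu V. \tag{17}
$$

By (6) and (1), the pairs $\mathbf U_p$, $\mathbf U_{1-p}$ and $\mathbf U^*$ satisfy (17) on $(0,1)$.

For $\operatorname{Im}z>0$, with principal branches, let

$$
\Phi(z)=C_0\,z^{-1-\alpha}(1-1/z)^q\,F(\alpha+p+q,\,1+\alpha-p+q;\,1+2\alpha;\,1/z),
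$$

$$
C_0=-\frac{\sin\pi\alpha}{\sin\pi p}\,\frac{\Gamma(1+\alpha-p+q)\Gamma(1+\alpha-p-q)}{\Gamma(1+2\alpha)\Gamma(1-2p)}.
$$

Define real functions $f$, $g$, $Y$ and $V$ on $(0,1)$ by

$$
\Phi(x+i0)=f(x)-e^{-i\pi\alpha}g(x),\qquad Y=I_{0+}^\alpha f,\qquad V=\gamma_2I_{0+}^\mu g. \tag{18}
$$

Finally, put

$$
\rho=\frac{\Gamma(2p-1)\Gamma(1+\alpha-p+q)\Gamma(1+\alpha-p-q)}{\Gamma(1-2p)\Gamma(\alpha+p+q)\Gamma(\alpha+p-q)},\qquad
\tau=\frac{\sin\pi q}{\sin\pi p}\,\frac{\Gamma(2q)\Gamma(1+\alpha-p-q)}{\Gamma(1-2p)\Gamma(\alpha+p+q)}.
$$

**Lemma 3.4 (The interior solution).** *There is a constant $\ell$ with the following property. Extend $\mathbf U=(Y,V)$ by $(0,0)$ for $x\le0$ and by $(0,\ell)$ for $x\ge1$. Then $\mathbf U$ satisfies (17) on $(0,1)$, and the component of order $\nu$ of*

$$
\mathbf Z=\mathbf U-\mathbf U_p-\rho\,\mathbf U_{1-p}-\tau\,\mathbf U^*
$$

*satisfies the hypotheses of Lemma 2.1(i).*

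*Proof.* The function $\Phi$ solves Riemann's differential equation with exponents $\{p-1,-p\}$ at $0$, $\{q,-q\}$ at $1$, and $\{1+\alpha,1-\alpha\}$ at infinity. This equation has real coefficients, so $f$ and $g$ solve it too. Also, $\Phi$ is real on $(1,\infty)$, and $e^{i\pi\alpha}\Phi$ is real on $(-\infty,0)$.

We have $f\sin\pi\alpha=\operatorname{Im}(e^{i\pi\alpha}\Phi)$ and $g\sin\pi\alpha=\operatorname{Im}\Phi$. Apply (4) and (5), with $-z=e^{-i\pi}x$ and $z-1=e^{i\pi}(1-x)$. Near $0$ and near $1$, respectively, this gives

$$
\binom fg=\sum_{s\in\{p,\,1-p\}}\phi_s(x)\,x^{s-1}\binom1{\sigma(s)},\qquad
\binom gf=\sum_{s\in\{1-q,\,1+q\}}\psi_s(x)\,(1-x)^{s-1}\binom1{\sigma(s)}. \tag{19}
$$

The functions $\phi_s$ and $\psi_s$ are real and analytic at the respective endpoints, with $\phi_p(0)=1$, $\phi_{1-p}(0)=\rho$ and $\psi_{1-q}(1)=\tau$.

Let $\Psi$ be the continuation of $\gamma_2g+e^{i\pi\alpha}\gamma_1f$ to the upper half-plane. Passing above $0$, the power $x^{s-1}$ becomes $-e^{i\pi s}|x|^{s-1}$. Passing above $1$, the power $(1-x)^{s-1}$ becomes $-e^{-i\pi s}|1-x|^{s-1}$. Now

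$$
\operatorname{Im}\big[e^{i\pi s}(\gamma_1+\gamma_2e^{-i\pi\alpha}\sigma(s))\big]=\frac{\sin^2\pi s-\gamma_2\sin^2\pi\alpha}{\sin\pi s},
$$

$$
\operatorname{Im}\big[e^{-i\pi s}(\gamma_2+\gamma_1e^{i\pi\alpha}\sigma(s))\big]=\frac{\gamma_1\sin^2\pi\alpha-\sin^2\pi s}{\sin\pi s}.
$$

By (1), the first expression vanishes for $s=p,1-p$, and the second for $s=1\pm q$. Hence $e^{-i\pi\alpha}\Psi$ is real on $(-\infty,0)$ and $\Psi$ is real on $(1,\infty)$. This holds near the endpoints by (19), and on the whole rays by analyticity. The exponents at infinity show that $z^\mu\Psi(z)$ has a finite limit there. A logarithm, if present, occurs only in lower-order terms.

Fix $x\in(0,1)$, and integrate $\Phi(z)(z-x)^{\alpha-1}$ and $\Psi(z)(z-x)^{\mu-1}$ around a large upper half-disc. The singularities at $0$, $x$ and $1$ are integrable. Both integrands are real on $\mathbb R\setminus[0,1]$. The integral over the arc tends to $0$ in the first case, and to a constant independent of $x$ in the second. Taking imaginary parts, we obtain a constant $\ell$ such that

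$$
Y=I_{0+}^\alpha f=I_{1-}^\alpha g,\qquad V=\gamma_2I_{0+}^\mu g=\ell+\gamma_1I_{1-}^\mu f. \tag{20}
$$

Thus $D_+^\alpha Y=f$, $D_-^\alpha Y=g$, $D_+^\mu V=\gamma_2g$ and $D_-^\mu V=\gamma_1f$ on $(0,1)$. This proves (17).

Now integrate (19) termwise, using the left integrals in (20) near $0$ and the right integrals near $1$. Near $0$, the component of order $\nu$ of $\mathbf Z$ is a smooth function plus a combination of $x_+^{\nu+p}$ and $x_+^{\nu+1-p}$ with analytic coefficients. Near $1$ the same holds with $(1-x)_+^{\nu+q}$ and $(1-x)_+^{\nu+1-q}$. The component is smooth elsewhere. Outside $[0,1]$ it is a constant plus a combination of powers with exponents at most $\nu-\delta$. The Hölder and growth conditions follow. ∎

### 3.4. Asymptotics of the Minimum and the Minimizer

Put $\Omega(s)=2\cos(\pi s)\Gamma(2s)K(s)$ and

$$
G(p,q)=\frac{\Omega(p)^2}{1-2p}\,\frac{\Gamma(1+\alpha-p+q)\Gamma(1+\alpha-p-q)}{\Gamma(\alpha+p+q)\Gamma(\alpha+p-q)},\qquad
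G_0=\Omega(p)\Omega(q)\frac{\Gamma(1+\alpha-p-q)}{\Gamma(\alpha+p+q)}.
$$

These constants are positive.

**Theorem 3.5 (The long-horizon solution).** *Fix $0<\alpha<1$ and $\gamma_1,\gamma_2>0$ with $\gamma_1+\gamma_2=1$. As $b\to\infty$, the minimum of (P) satisfies*

$$
\begin{aligned}
\tilde J_\alpha={}&(\Lambda(p)-\gamma_1)A^2+(\Lambda(q)-\gamma_2)B^2\\
&+G(p,q)A^2b^{2p-1}-2G_0AB\,b^{p+q-1}+G(q,p)B^2b^{2q-1}\\
&+O\big(b^{-1-\delta}(|A|b^p+|B|b^q)^2\big).
\end{aligned} \tag{21}
$$

*The minimizer is $Ay^0+By^1$. With $y_p$ and $Y$ given by (9) and (18), we have, uniformly in $t\in\mathbb T$,*

$$
y^0(t)=y_p(t)+K(p)\,b^{\alpha+p-1}\Big[(Y-Y_p)(t/b)+O\big(b^{-\delta}\sqrt{\log b}\big)\Big]. \tag{22}
$$

*The formula for $y^1(b-t)$ is obtained by interchanging $\gamma_1$ and $\gamma_2$.*

*Proof.* We construct an admissible pair with small residuals and then apply Section 3.1.

*Step 1: matching.* For a pair $\mathbf W=(W_1,W_2)$ on $\mathbb R$, let

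$$
S\mathbf W(t)=\big(b^\alpha W_1(t/b),\ b^\mu W_2(t/b)\big).
$$

Then $S\mathbf U_s=b^{1-s}\mathbf U_s$. Put $\varepsilon=K(p)b^{p-1}$ and

$$
\mathbf a=\mathbf u_p+\varepsilon\big(\rho\,b^p\,\mathbf h+\tau\,b^q\,\mathbf h^*+S\mathbf Z\big).
$$

The pair $\mathbf Z$ satisfies (17) on $(0,1)$, and hence on $[0,1]$ by continuity. By Lemma 2.1(i), the residuals of $S\mathbf Z$ are $O(b^{-\delta})$ on $\mathbb T$. Lemma 3.3, (14) and (16) now give, on $\mathbb T$,

$$
r_1[\mathbf a]=\lambda_0\mathbf 1_{\{0\}}+O(\varepsilon b^{-\delta}),\qquad r_2[\mathbf a]=\lambda_1\mathbf 1_{\{b\}}+O(\varepsilon b^{-\delta}), \tag{23}
$$

where

$$
\begin{aligned}
\lambda_0&=\Lambda(p)-\varepsilon\rho\,b^p\omega(p)=\Lambda(p)+G(p,q)b^{2p-1},\\
\lambda_1&=-\varepsilon\tau\,b^q\omega(q)=-G_0b^{p+q-1}.
\end{aligned}
$$

In both simplifications we used $\pi/\Gamma(1-2p)=\Gamma(2p)\sin2\pi p$.

*Step 2: making the pair admissible.* We have $\mathbf a=\varepsilon S\mathbf U+\mathbf d+\mathbf d^*$, where

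$$
\mathbf d=\mathbf u_p-K(p)\mathbf U_p+\varepsilon\rho\,b^p(\mathbf h-\mathbf U_{1-p}),\qquad
\mathbf d^*=\varepsilon\tau\,(b^q\mathbf h^*-S\mathbf U^*).
$$

The pair $\mathbf d$ vanishes for $t<0$, and its first component equals $1$ at $t=0$. The pair $\mathbf d^*$ vanishes for $t\ge b$.

Let $\chi$ be $0$ for $t\le b/3$, be $1$ for $t\ge2b/3$, and be linear in between. Put $\mathbf w=\chi\mathbf d+(1-\chi)\mathbf d^*$ and

$$
(\hat y,\hat v)=\mathbf a-\mathbf w=\varepsilon S\mathbf U+(1-\chi)\mathbf d+\chi\mathbf d^* .
$$

This pair is admissible, with $\hat y(0)=1$ and $\hat y(b)=0$.

Consider the components of order $\nu$, and let $j\in\{0,1\}$. Recall that $\nu+p<1$ and $\nu+q<1$. Lemma 3.3, (15) and their reflections give

$$
\begin{aligned}
\Delta^j\mathbf d&=O\big(\varepsilon b^{\nu-j}(b^{-2p}+b^{2p-1})\big)&&\text{for }t\ge b/4,\\
\Delta^j\mathbf d^*&=O\big(\varepsilon b^{\nu-j}b^{2q-1}\big)&&\text{for }t\le 3b/4.
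\end{aligned}
$$

The unit shift in the second component of $\mathbf h^*$ contributes only $O(\varepsilon b^{\nu-j-1})$. Hence $\Delta^j\mathbf w=O(\varepsilon b^{\nu-j-\delta})$ on all of $\mathbb Z$. By Lemma 2.1(ii), the estimates (23) remain true for $(\hat y,\hat v)$.

*Step 3: the minimizer.* Since $L^\alpha\varphi(0)=\varphi(0)$ and $R^\alpha\varphi(b)=\varphi(b)$, Lemma 3.1 gives

$$
E(\hat y,\varphi)=\lambda_0\varphi(0)+\lambda_1\varphi(b)+O\big(b^{p-1-\delta}N(\varphi)\big) \tag{24}
$$

for every $\varphi$ on $\mathbb T$. Lemma 3.2 applies to the variation $\eta=\hat y-y^0$ and yields

$$
N(\eta)=O(b^{p-\delta}),\qquad \max|\eta|=O\big(\varepsilon b^{\alpha-\delta}\sqrt{\log b}\big).
$$

By (15), $\mathbf h-\mathbf U_{1-p}$ is bounded, and the same holds at the other endpoint. Therefore

$$
\hat y(t)=y_p(t)+\varepsilon b^\alpha(Y-Y_p)(t/b)+O\big(\varepsilon(b^p+b^q+b^{\alpha-\delta})\big).
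$$

As $p,q\le\alpha-\delta$, this proves (22).

*Step 4: the minimum.* We apply $N$, with its sum still taken over $\mathbb T$, to the first components of the terms of $\mathbf a-\mathbf w$. By Lemma 3.3, the pairs $\mathbf u_p$, $\mathbf h$ and $\mathbf h^*$ give $O(b^p)$, $O(b^{1-p})$ and $O(b^{1-q})$. By Lemma 2.1, $S\mathbf Z$ gives $O(b)$ and $\mathbf w$ gives $O(b^{p-\delta})$.

Hence $N(\hat y)=O(b^p)$, and so $N(y^0)=O(b^p)$. By symmetry, $N(y^1)=O(b^q)$. Since $E(\eta,y^0)=E(\eta,y^1)=0$, formula (24) gives

$$
E(y^0,y^0)=\lambda_0+O(b^{2p-1-\delta}),\qquad E(y^0,y^1)=\lambda_1+O(b^{p+q-1-\delta}).
$$

The formula for $E(y^1,y^1)$ follows by symmetry, and (3) gives (21). ∎

**Corollary 1.** *Under the hypotheses of Theorem 3.5, $y^0(t)\to y_p(t)$ for each fixed $t$, and*

$$
b^{1-\alpha-p}\,y^0(\lfloor xb\rfloor)\to K(p)Y(x),\qquad 0<x<1 .
$$

*The profile $Y$ is asymptotic to a positive multiple of $x^{\alpha+p-1}$ at $0$, and to a positive multiple of $(1-x)^{\alpha-q}$ at $1$.*

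*Proof.* Use (22), Lemma 3.3, (19) and (20). ∎

### 3.5. The Optimal Order

We now let $\alpha$ vary in $(0,1]$, with $A$, $B$ and the weights fixed. Constants here do not depend on $\alpha$ or $b$. An order is *optimal* if it minimizes $\tilde J_\alpha$ over $(0,1]$. Note that $\tilde J_1=(B-A)^2/b$. Put $H_k=\sum_{j=1}^k1/j$, with $H_0=0$, and

$$
\Theta_b=(B-A)^2-(B-A)(\gamma_1B-\gamma_2A)H_b .
$$

**Theorem 3.6 (The harmonic-number criterion).** *Let $b\ge2$, let $\gamma_1,\gamma_2>0$ with $\gamma_1+\gamma_2=1$, and let $(A,B)\ne(0,0)$.*

*(a) If $\Theta_b\le\min\{0,\,ABH_b\}$, then $\alpha=1$ is the unique optimal order.*

*(b) If $\Theta_b>0$, then $\tilde J_\alpha<\tilde J_1$ for all $\alpha<1$ sufficiently close to $1$.*

*In particular, when $AB\ge0$, the order $1$ is optimal if and only if $\Theta_b\le0$.*

*(c) If $A\ne B$ and $(B-A)(\gamma_1B-\gamma_2A)\le0$, then an optimal order exists for all large $b$, and every choice $\alpha_b$ of optimal orders satisfies*

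$$
1-\alpha_b\sim\frac{6\,\Theta_b}{\pi^2\gamma_1\gamma_2(A^2+B^2)\,b}\qquad(b\to\infty).
$$

*For all other $(A,B)\neq(0,0)$, the order $1$ is the unique optimal order for all large $b$.*

*Proof.* We use repeatedly that $\sum_{k=0}^{b-1}H_k=b(H_b-1)$.

(a) Let $0<\alpha<1$, and put $x_k=c_k^{-\alpha}=\prod_{j=1}^k(1-\mu/j)$ and $x=x_b\in(0,1)$. Evaluating $L^{-\alpha}L^\alpha y$ at $b$ and $R^{-\alpha}R^\alpha y$ at $0$ gives

$$
\sum_{t=1}^bx_{b-t}L^\alpha y(t)=B-xA,\qquad \sum_{t=0}^{b-1}x_tR^\alpha y(t)=A-xB.
$$

By Cauchy–Schwarz,

$$
\tilde J_\alpha\ge\frac{\gamma_1(B-xA)^2+\gamma_2(A-xB)^2}{\sum_{k=0}^{b-1}x_k^2}. \tag{25}
$$

The sequence $j\log(1-\mu/j)$ increases with $j$. The number $(\log x_k)/H_k$ is the mean of its first $k$ terms with weights $1/j$, so it increases with $k$. Hence, by Bernoulli's inequality,

$$
x_k^2\le(x^2)^{H_k/H_b}<1-(1-x^2)\frac{H_k}{H_b},\qquad 1\le k<b.
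$$

Summing, we get $\sum_{k<b}x_k^2<bW$, where $W=x^2+(1-x^2)/H_b$. Comparing powers of $x$ shows that

$$
\gamma_1(B-xA)^2+\gamma_2(A-xB)^2-(B-A)^2W=(1-x)^2\Big(AB-\frac{\Theta_b}{H_b}\Big)-2x(1-x)\frac{\Theta_b}{H_b}.
$$

The right side is nonnegative under the hypothesis of (a). The numerator of (25) is therefore at least $(B-A)^2W$. It is also positive, so $\tilde J_\alpha>\tilde J_1$.

(b) We work with functions on $\{0,\dots,b-1\}$, extended by zero, and with the Euclidean norm. On this space $L^{-\mu}$ and $R^{-\mu}$ are adjoint. If $w$ is the restriction of $\Delta y$, then, as in [4, Section 2],

$$
{}_0\Delta_t^\alpha y=L^{-\mu}w+Ac_{t+1}^{-\mu},\qquad -{}_t\Delta_b^\alpha y=R^{-\mu}w-Bc_{b-t}^{-\mu}. \tag{26}
$$

If $\mu\log b\le1$ and $1\le k\le b$, then $c_k^{-\mu}=(\mu/k)(1+O(\mu\log b))$.

Let $\bar y$ be the straight line from $A$ to $B$, with slope $\bar w=(B-A)/b$. For $y=\bar y$, write the two expressions in (26) as $\bar w+\xi_1$ and $\bar w+\xi_2$. Up to a factor $1+O(\mu\log b)$ in each summand,

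$$
\xi_1(t)=\mu\bar wH_t+\frac{\mu A}{t+1},\qquad \xi_2(t)=\mu\bar wH_{b-1-t}-\frac{\mu B}{b-t}.
$$

Expanding the squares gives

$$
J_\alpha(\bar y)=\tilde J_1-\frac{2\mu\Theta_b}{b}+\gamma_1\|\xi_1\|^2+\gamma_2\|\xi_2\|^2+O\Big(\frac{\mu^2\log^2b}{b}\Big). \tag{27}
$$

For fixed $b$ the last three terms are $O(\mu^2)$. This proves (b).

(c) We first localize the optimal order. Since $R^\mu R^\alpha y(0)=A-y(1)$ and $L^\alpha y(1)=y(1)-\alpha A$,

$$
L^\alpha y(1)+\sum_{t=0}^{b-1}c_t^\mu R^\alpha y(t)=\mu A-c_b^\mu B.
$$

Here $|c_b^\mu|\le\mu/2$ and $\sum_t(c_t^\mu)^2\le2$. Cauchy–Schwarz, applied to this identity or to its reflection, gives

$$
\tilde J_\alpha\ge\tfrac1{12}\min\{\gamma_1,\gamma_2\}\,\mu^2\max\{A^2,B^2\}. \tag{28}
$$

Thus $\tilde J_\alpha\le\tilde J_1$ forces $\mu\le Cb^{-1/2}$. Since $\tilde J_\alpha$ is continuous in $\alpha$, an optimal order exists for large $b$. The estimates below hold as $b\to\infty$, uniformly for $0<\mu\le Cb^{-1/2}$.

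The operators $L^{-\mu}$ and $R^{-\mu}$ differ from the identity by $O(\mu\log b)=o(1)$ in norm, and $\|\bar w\|=O(b^{-1/2})$. Put $e_1(t)=1/(t+1)$ and $e_2(t)=1/(b-t)$. In norm,

$$
\xi_1=\mu Ae_1+o(\mu),\qquad \xi_2=-\mu Be_2+o(\mu).
$$

The competitors in (P) correspond to $w=\bar w+w'$ with $\sum w'=0$. By (26),

$$
J_\alpha(y)=J_\alpha(\bar y)+2\langle r,w'\rangle+(1+o(1))\|w'\|^2,
$$

where

$$
r=\gamma_1R^{-\mu}(\bar w+\xi_1)+\gamma_2L^{-\mu}(\bar w+\xi_2)=\bar w+\mu(\gamma_1Ae_1-\gamma_2Be_2)+o(\mu).
$$

We have $\|e_i\|^2\to\pi^2/6$. The inner products of $e_1$ and $e_2$ with each other, and with the constant unit vector, tend to $0$. Minimizing over $w'$ therefore lowers (27) by $\frac{\pi^2}6(\gamma_1^2A^2+\gamma_2^2B^2)\mu^2+o(\mu^2)$. We obtain

$$
\tilde J_\alpha=\tilde J_1-\frac{2\mu\Theta_b}b+(\kappa+o(1))\mu^2,\qquad \kappa=\frac{\pi^2}6\gamma_1\gamma_2(A^2+B^2).
$$

Under the hypothesis of (c), the number $\mu_*=\Theta_b/(\kappa b)$ is positive and is $O(b^{-1}\log b)$. Comparing an optimal $\mu$ with $\mu_*$ gives $(\mu-\mu_*)^2=o(\mu^2+\mu_*^2)$. Hence $\mu\sim\mu_*$.

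For the remaining data, either $A=B$ and $\Theta_b=0$, or $\Theta_b\to-\infty$. In both cases

$$
\Theta_b-ABH_b=(B-A)^2-(\gamma_1B^2+\gamma_2A^2)H_b\to-\infty,
$$

so (a) applies for large $b$. ∎

**Remark 1.** By (28), the limit of $\tilde J_\alpha$ in Theorem 3.5 is positive unless $A=B=0$. In contrast, $\tilde J_1\to0$.

## 4. Examples

**Example 1.** Let $\alpha=\frac12$. Then $p+q=\frac12$ and $\Lambda(s)=\cos\pi s$, so

$$
\lim_{b\to\infty}\tilde J_{1/2}=(\sqrt{\gamma_1}-\gamma_1)A^2+(\sqrt{\gamma_2}-\gamma_2)B^2 .
$$

The function $\Phi$ is elementary in this case, and the interior profile is $Y=I_{0+}^{1/2}f$ with

$$
f(x)=x^{p-1}(1-x)^q-x^{-p}(1-x)^{-q}.
$$

For equal weights, $p=q=\delta=\frac14$. With $A$ and $B$ fixed, (21) becomes

$$
\tilde J_{1/2}=\frac{\sqrt2-1}{2}(A^2+B^2)+\frac{\pi}{\Gamma(1/4)^2}\,\frac{(B-A)^2}{\sqrt b}+O(b^{-3/4}).
$$

Table 2 of [4] uses $\gamma_1=\gamma_2=1$, $A=0$ and $B=1$, and lists the minimum $0.9140625$ for $\alpha=\frac12$ and $b=2$. In that normalization, the minimum tends to $\sqrt2-1$ as $b\to\infty$.

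**Example 2.** Let $\gamma_1=\gamma_2$, $A\neq B$ and $AB\ge0$. Then $\Theta_b=(B-A)^2(1-H_b/2)$. Since $H_3=11/6$ and $H_4=25/12$, a fractional order improves on $\alpha=1$ exactly when $b=2$ or $b=3$. The fractional optimum observed in [4] therefore disappears from $b=4$ on.

With unequal weights it can last much longer. For $A=0$ and $B=1$, the order $1$ is optimal if and only if $H_b\ge1/\gamma_1$. The critical horizon thus grows exponentially in $1/\gamma_1$.

**Example 3.** Let $\gamma_1=\frac14$, $\gamma_2=\frac34$, $A=1$ and $B=2$. Then $\Theta_b=1+H_b/4>0$, so the order $1$ is not optimal for any horizon. By Theorem 3.6(c),

$$
1-\alpha_b\sim\frac{8}{5\pi^2}\,\frac{\log b}{b}.
$$

## 5. Conclusion

For a fixed order $0<\alpha<1$ and positive weights, the long-horizon minimizer of (P) consists of two ${}_3F_2$ boundary layers joined by fractional integrals of Gauss hypergeometric functions. The layers determine the limit of the minimum, and their interaction determines the first correction. For $AB\ge0$, a single inequality involving $H_b$ decides whether the integer order is optimal.

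Several questions remain open. We have not tried to optimize the error exponent $\delta$, and Theorem 3.5 is not claimed to be uniform as $\alpha\to0$ or $\alpha\to1$. For given end values of opposite signs, Theorem 3.6 may leave finitely many horizons undecided. Finally, Example 2 of [4] allows different left and right orders. The two terms of the functional then scale differently, and our explicit solutions do not cover that case.
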